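# Limits of EP theorems for the solution set of a general LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Illés, Nagy and Terlaky showed that, for every fixed $\tilde\kappa$, one can in polynomial time solve a rational linear complementarity problem (*LCP*), solve its dual, or conclude that its matrix is not $\mathcal P_*(\tilde\kappa)$. We ask whether one solution can be replaced here by the whole solution set, a solution of maximal support, a nearly smallest solution, or a decision on uniqueness. All four tasks are polynomial when the matrix is promised to be $\mathcal P_*(\tilde\kappa)$. We prove that for any fixed $\tilde\kappa>0$ none of them has a polynomial algorithm of the above solve-or-reject type, unless $\mathbb P=\mathbb{NP}$. Under the Gap Exponential Time Hypothesis the same holds for every threshold $\tilde\kappa=n^{-o(1)}$, where $n$ is the dimension. In the other direction, we give a polynomial interior point algorithm that returns either the whole solution set or an explicit certificate that the matrix is not $\mathcal P_*(1/(144\sqrt n))$.

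**Keywords:** linear complementarity problem, $\mathcal P_*$-matrix, EP theorem, interior point method, maximally complementary solution, computational complexity.

## 1 Introduction

Given $M\in\mathbb Q^{n\times n}$ and $\mathbf q\in\mathbb Q^n$, the *linear complementarity problem* asks for vectors with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge \mathbf 0, \tag{1}$$

where the product is taken coordinatewise. The problem is $\mathbb{NP}$-complete. If $M$ belongs to the class $\mathcal P_*(\kappa)$, defined in Section 2, interior point methods solve it in time polynomial in $\kappa$ and the input length [14].

Illés, Nagy and Terlaky removed the need to know that $M$ is in the class. Their result follows the pattern of the existentially polynomial-time (EP) theorems of Cameron and Edmonds [4].

**Theorem 1** ([11, Theorem 27]) *Fix $\tilde\kappa>0$. For arbitrary rational $M$ and $\mathbf q$, one can in polynomial time solve (1), solve its dual problem (which proves that (1) has no solution), or conclude that $M\notin\mathcal P_*(\tilde\kappa)$.*

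For a $\mathcal P_*(\kappa)$-matrix, much more than one solution is available. The solutions form a single polyhedron [6], and interior point methods identify it and produce a maximally complementary solution [12]. We study whether this part of the theory can also be put in EP form.

Let $\mathcal F=\{(\mathbf x,\mathbf s)\ge\mathbf 0:\mathbf s=M\mathbf x+\mathbf q\}$, and for $\mathcal B\subseteq\{1,\dots,n\}$ let

$$\mathcal F_{\mathcal B}=\{(\mathbf x,\mathbf s)\in\mathcal F:\ s_i=0\ (i\in\mathcal B),\ \ x_i=0\ (i\notin\mathcal B)\}.$$

The solution set $\mathcal F^*$ of (1) is the union of these polyhedra. We call $\mathcal B$ *complete* if $\mathcal F^*=\mathcal F_{\mathcal B}$, where both sets may be empty. Consider four tasks:

- **(T1)** Find a complete index set.
- **(T2)** Find a solution $(\mathbf x,\mathbf s)$ whose support is maximal under inclusion.
- **(T3)** Find a solution for which $\|\mathbf x\|_1$ is at most $2^n$ times the minimum over $\mathcal F^*$.
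- **(T4)** Given a solution, decide whether it is the only one.

If $\mathcal F^*=\emptyset$, the answer to (T2) and (T3) is to say so. An answer to (T1) reduces the other three tasks to linear programming.

**Definition 2** *An* EP algorithm with threshold $\tilde\kappa=\tilde\kappa(n)$ *for a task returns, for every rational input, either a correct answer or the statement $M\notin\mathcal P_*(\tilde\kappa)$, which must then be true.*

As in Theorem 1, the statement need not come with a certificate. This only strengthens our lower bounds, and our algorithm does supply a certificate. The results are as follows.

| Threshold $\tilde\kappa$ | Polynomial EP algorithm for one solution | Polynomial EP algorithm for any of (T1)–(T4) |
|---|---|---|
| any positive constant | exists [11] | none unless $\mathbb P=\mathbb{NP}$ (Theorem 17) |
| $n^{-o(1)}$, bounded above | exists [11] | none under Gap-ETH (Theorem 17) |
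| at most $1/(144\sqrt n)$ | exists [11] | exists (Theorem 11) |

Gap-ETH is the Gap Exponential Time Hypothesis, stated in the Appendix. For constant $\tilde\kappa>0$ we also show that uniqueness has no short certificates that are valid for all matrices and available for all $\mathcal P_*(\tilde\kappa)$-matrices, unless $\mathbb{NP}=\mathrm{co}\mathbb{NP}$. If $M\in\mathcal P_*(\tilde\kappa)$ is promised, all four tasks are polynomial (Proposition 12).

Recent work improves the time needed to find one solution. E.-Nagy and Végh [8] replace $\kappa$ by its best value under diagonal rescaling, and Ma, Végh and Vladu [15] reduce the dependence on $\kappa$ to $\sqrt{1+\kappa}$. The closest hardness results concern recognition. Tseng [20] proved that recognizing column sufficient matrices is co$\mathbb{NP}$-complete. In [15] this is proved for $\mathcal P_*=\bigcup_\kappa\mathcal P_*(\kappa)$, and the least admissible $1+4\kappa$ is shown to be hard to approximate within a factor below $17/16$. Such results do not by themselves restrict EP algorithms, which may answer correctly without noticing that $M$ is outside the class.

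The general distinction between promise algorithms and algorithms that must be correct on all inputs is due to Raghavan and Spinrad [18]. They separated the two for independent sets in well-covered graphs.

Section 2 collects three ways of finding certificates. Section 3 presents the algorithm and Section 4 the lower bounds. The outside results used in Section 4 are stated in the Appendix.

**Notations:** Vectors are bold lowercase letters, matrices are capitals, and sets are calligraphic. We write $\mathbf e$ for the all-one vector, $\mathbf e_i$ for a unit vector, and $a^+=\max(a,0)$. An unmarked norm is the Euclidean or the spectral norm. For pairs $\mathbf z=(\mathbf x,\mathbf s)$ and $\mathbf z'=(\mathbf x',\mathbf s')$ let

$$f(\mathbf z)=\mathbf x^T\mathbf s,\qquad \langle \mathbf z,\mathbf z'\rangle=\mathbf x^T\mathbf s'+\mathbf s^T\mathbf x',$$

so that

$$f(\mathbf z-\mathbf z')=f(\mathbf z)+f(\mathbf z')-\langle\mathbf z,\mathbf z'\rangle. \tag{2}$$

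For $\mathbf d>\mathbf 0$ we use the norm $\|\mathbf z\|_{\mathbf d}^2=\sum_i(d_ix_i^2+s_i^2/d_i)$.

## 2 Matrix classes and certificates

**Definition 3** ([14]) *Let $\kappa\ge0$. The matrix $M$ is a $\mathcal P_*(\kappa)$-matrix if every $\mathbf y$ satisfies*

$$\mathbf y^TM\mathbf y+4\kappa\sum_i\big(y_i(M\mathbf y)_i\big)^+\ge0. \tag{3}$$

*A vector violating (3) is called a $\kappa$-certificate.*

A $\kappa$-certificate is also a certificate for every smaller parameter. The next two estimates are standard. The second is used for the same purpose in [11, Lemma 12].

**Lemma 4** *If $\mathbf z,\mathbf z'\in\mathcal F$, then $\mathbf x-\mathbf x'$ is a $\kappa$-certificate or $\langle\mathbf z,\mathbf z'\rangle\le(1+4\kappa)(f(\mathbf z)+f(\mathbf z'))$.*

**Proof:** We have $\big((x_i-x_i')(s_i-s_i')\big)^+\le x_is_i+x_i's_i'$. Insert this and (2) into (3). ∎

**Lemma 5** *Let $\mathbf x,\mathbf s>\mathbf 0$ and consider the Newton system*

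$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a. \tag{4}$$

*If it is singular, any nonzero solution for $\mathbf a=\mathbf 0$ gives a $\kappa$-certificate. Otherwise $\Delta\mathbf x$ is a $\kappa$-certificate or*

$$\|\Delta\mathbf x\Delta\mathbf s\|_\infty\le\frac{1+4\kappa}4\sum_i\frac{a_i^2}{x_is_i}.$$

**Proof:** For $\mathbf a=\mathbf 0$ we have $\Delta x_i\Delta s_i=-s_i(\Delta x_i)^2/x_i$, which gives the first claim. In general, $4x_is_i\Delta x_i\Delta s_i\le a_i^2$. This bounds the sum of the positive products, and (3) then bounds the sum of the negative ones. ∎

These two tests examine one direction each. To exclude solutions that an algorithm never approaches, we also use a test that covers all directions.

**Lemma 6** *For rational $M$, $\mathbf d>\mathbf 0$ and $\kappa\ge0$, one can in polynomial time find a $\kappa$-certificate or confirm that*

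$$\mathbf y^TM\mathbf y\ge-\kappa\,\|(\mathbf y,M\mathbf y)\|_{\mathbf d}^2\qquad\text{for all }\mathbf y. \tag{5}$$

**Proof:** Condition (5) says that a rational quadratic form is positive semidefinite. Symmetric Gaussian elimination confirms this or finds a violating $\mathbf y$ in polynomial time [9]. In the latter case put $p_i=y_i(M\mathbf y)_i$. The arithmetic-geometric mean inequality gives $\sum p_i<-2\kappa\sum|p_i|$. Since $\sum p_i<0$, we have $\sum|p_i|\ge2\sum p_i^+$, so (3) fails. ∎

## 3 An interior point algorithm for the whole solution set

The algorithm follows several weighted central paths at once. Its current points define a polyhedron that encloses all solutions up to a prescribed size. They also define a norm in which this polyhedron is small. If (5) holds in that norm, the enclosure carries over to the next points.

### 3.1 The embedded model

After multiplying by a common denominator, we may assume that $M$ and $\mathbf q$ are integral. Let $L$ be their encoding length.

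The vertices and the integral generators of the extreme rays of each $\mathcal F_{\mathcal B}$ have polynomial encoding length [9]. A coordinate that is positive somewhere on $\mathcal F_{\mathcal B}$ is positive at a vertex, or at a vertex plus one such generator. Hence we can compute a positive integer $K$, with $\log K$ polynomial in $L$, that has the following property.

**(K)** *If a coordinate of $(\mathbf x,\mathbf s)$ is positive in some solution of (1), then it is at least $1/K$ in some solution whose coordinates are all at most $K$.*

We use the embedding of Kojima et al. [14], which has dimension $N=2n$:

$$M'=\begin{pmatrix}M&I\\-I&O\end{pmatrix},\qquad \mathbf q'=\begin{pmatrix}\mathbf q\\2K\mathbf e\end{pmatrix}.$$

Let $\mathcal F'$ be its feasible set. A solution of (1) with coordinates at most $K$ extends to a solution of the embedded problem by $x_{n+i}=0$ and $s_{n+i}=2K-x_i$. Let $\mathcal Z$ be the set of these extensions. Put

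$$A=2K\Big(1+\sum_{i,j}|m_{ij}|\Big)+\|\mathbf q\|_1,\qquad \mu_0=\tfrac32AK.$$

**Lemma 7**

1. *The first $n$ coordinates of a $\kappa$-certificate for $M'$ form a $\kappa$-certificate for $M$.*
2. *The point with $x_i=K$, $x_{n+i}=4A$ $(i\le n)$ is in $\mathcal F'$ and satisfies $2\mu_0\mathbf e\le\mathbf x\mathbf s\le4\mu_0\mathbf e$.*
3. *If $\mathbf z\in\mathcal F'$ and $\mathbf x\mathbf s\le3N\mu_0\mathbf e$, then all coordinates of $\mathbf z$ are at most $\Gamma:=A+3N\mu_0$.*
4. *If $\hat{\mathbf z}\in\mathcal Z$ and $\mathbf z\in\mathcal F'$, then $\langle\hat{\mathbf z},\mathbf z\rangle\le f(\mathbf z)+N\mu_0$.*

**Proof:** For a vector $(\mathbf y,\tilde{\mathbf y})$, the products with respect to $M'$ are $y_i(M\mathbf y)_i+y_i\tilde y_i$ and $-y_i\tilde y_i$. Adding them in pairs preserves their sum and does not increase the sum of their positive parts. This proves statement 1.

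For $\mathbf z\in\mathcal F'$ and $i\le n$ we have $x_i+s_{n+i}=2K$ and $|s_i-x_{n+i}|\le A$. The point in statement 2 likewise has $s_{n+i}=K$ and $3A\le s_i\le5A$, which proves that statement. The two relations also give

$$2K\max(s_i,x_{n+i})\le x_is_i+x_{n+i}s_{n+i}+2KA, \tag{6}$$

and statement 3 follows.

Finally, $\hat x_is_i+\hat s_{n+i}x_{n+i}$ is at most the left side of (6), while $\hat s_ix_i\le2K^2\le KA$ and $\hat x_{n+i}=0$. Summing over $i$ gives $\langle\hat{\mathbf z},\mathbf z\rangle\le f(\mathbf z)+3nKA$, which is statement 4. ∎

### 3.2 Weighted centers

Let $\mathbf w^0=\mathbf e$ and $\mathbf w^j=\mathbf e+(N-1)\mathbf e_j$ for $1\le j\le N$. A *$\mu$-frame* is a list of points $\mathbf z^0,\dots,\mathbf z^N\in\mathcal F'$ with

$$\mu\mathbf w^j\le\mathbf x^j\mathbf s^j\le2\mu\mathbf w^j\qquad(0\le j\le N).$$

In particular $f(\mathbf z^j)\le4N\mu$. We compute frames by target following, in the sense of [13].

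**Lemma 8** *Let $\mu=2^{-p}\mu_0$ with an integer $p\ge0$, and let $\kappa\ge0$ be rational. From a rational $\mathbf z\in\mathcal F'$ with $2\mu\mathbf e\le\mathbf x\mathbf s\le4\mu\mathbf e$, one can compute a $\mu$-frame or a $\kappa$-certificate for $M'$. The time is polynomial in $p$, $\kappa$ and the length of the data. The length of the frame is bounded by a polynomial in $L$, $p$ and $\log(1+\kappa)$, independently of $\mathbf z$.*

**Proof:** Fix $j$. Let $\mathbf b=\mathbf x\mathbf s$ be the initial products, and put

$$T=\lceil4(1+4\kappa)\rceil N^3,\qquad \mathbf a=\big(\tfrac32\mu\mathbf w^j-\mathbf b\big)/T.$$

The coordinates of $\mathbf b+\theta\mathbf a$ lie in $[\frac32\mu,2N\mu]$ for $0\le\theta\le T$, and $\|\mathbf a\|_\infty\le2N\mu/T$.

We take $T$ full Newton steps (4) for $M'$ with this fixed $\mathbf a$, stopping if Lemma 5 gives a certificate. After each step we round $\mathbf x$ to a fixed binary grid and recompute $\mathbf s=M'\mathbf x+\mathbf q'$. The grid is chosen so that no coordinate of $\mathbf z$ moves by more than $\mu/(12T\Gamma)$. Polynomially many bits suffice for this.

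We claim that after $k$ steps the point is positive and

$$\|\mathbf x\mathbf s-\mathbf b-k\mathbf a\|_\infty\le\frac{k\mu}{2T}. \tag{7}$$

Suppose this holds for some $k<T$. Then $\mathbf x\mathbf s\ge\mu\mathbf e$, so Lemma 5 gives

$$\|\Delta\mathbf x\Delta\mathbf s\|_\infty\le(1+4\kappa)N^3\mu/T^2\le\mu/(4T).$$

At step length $\theta\in[0,1]$ the products are $\mathbf x\mathbf s+\theta\mathbf a+\theta^2\Delta\mathbf x\Delta\mathbf s$. They differ from $\mathbf b+(k+\theta)\mathbf a$ by at most $\mu/2$, so they stay in $[\mu,3N\mu]$. The full step therefore preserves positivity.

By Lemma 7, the new coordinates lie in $[\mu/\Gamma,\Gamma]$. Rounding keeps them positive and changes each product by at most $3\Gamma\cdot\mu/(12T\Gamma)=\mu/(4T)$. This proves (7) for $k+1$. For $k=T$, inequality (7) shows that the point can serve as $\mathbf z^j$. ∎

Let $r=\lceil\sqrt N\rceil$. With a $\mu$-frame we associate a polyhedron and a scaling vector:

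$$\mathcal K=\{\mathbf z\ge\mathbf 0:\ \langle\mathbf z,\mathbf z^j\rangle\le12N\mu,\ \ 0\le j\le N\},\qquad d_i=\frac{r\,s_i^0}{x_i^i}\quad(1\le i\le N). \tag{8}$$

The following estimate is the source of the factor $\sqrt n$ in the threshold.

**Lemma 9** *Every $\mathbf z\in\mathcal K$ satisfies $\|\mathbf z\|_{\mathbf d}^2\le144\,rN\mu$.*

**Proof:** The $i$th inequality in (8) gives

$$x_is_i^i\le12N\mu\le12x_i^is_i^i,\qquad s_ix_i^i\le12N\mu\le12r^2x_i^0s_i^0.$$

The first bound implies $d_ix_i^2\le12r\,s_i^0x_i$, and the second implies $s_i^2/d_i\le12r\,x_i^0s_i$. Summing, we get $\|\mathbf z\|^2_{\mathbf d}\le12r\langle\mathbf z,\mathbf z^0\rangle\le144\,rN\mu$. ∎

### 3.3 The algorithm and its EP theorem

Whenever Lemma 8 produces a certificate, the algorithm stops and returns it. Certificates for $M'$ are converted into certificates for $M$ by Lemma 7.

**Solution set algorithm**

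```
Input: an integral matrix M and an integral vector q.
begin
  κ := 1/(72r);  μ := μ₀;
  compute a μ-frame from the point in Lemma 7;          % Lemma 8
  while 288 N²K²μ ≥ 1 do
    form 𝒦 and d from the current frame;                % see (8)
    if (5) fails for M' then return a certificate;      % Lemma 6
    compute a (μ/2)-frame from z⁰;                      % Lemma 8
    if a new point is outside 𝒦 then
      return a certificate;                             % Lemma 10
    keep the new frame;  μ := μ/2;
  end
  return ℬ := { i ≤ n : x⁰ᵢ ≥ s⁰ᵢ };
end.
```

**Lemma 10** *If a new point is outside $\mathcal K$, its difference from one of the old points gives a $\kappa$-certificate. As long as no certificate is found, the polyhedron of the current frame contains $\mathcal Z$.*

**Proof:** A new point $\bar{\mathbf z}$ has $f(\bar{\mathbf z})\le2N\mu$, and $1+4\kappa\le2$. For each $j$, Lemma 4 thus gives a certificate or $\langle\bar{\mathbf z},\mathbf z^j\rangle\le12N\mu$. This proves the first claim.

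The second claim holds for the first frame by statement 4 of Lemma 7. Suppose it holds at level $\mu$ and both tests are passed. Let $\hat{\mathbf z}\in\mathcal Z$ and let $\bar{\mathbf z}$ be a new point. Both are nonnegative and lie in $\mathcal K$, so Lemma 9 gives

$$\|\hat{\mathbf z}-\bar{\mathbf z}\|_{\mathbf d}^2\le\|\hat{\mathbf z}\|_{\mathbf d}^2+\|\bar{\mathbf z}\|_{\mathbf d}^2\le288\,rN\mu.$$

Their difference has the form $(\mathbf y,M'\mathbf y)$, and $f(\hat{\mathbf z})=0$. By (2) and (5),

$$\langle\hat{\mathbf z},\bar{\mathbf z}\rangle=f(\bar{\mathbf z})-f(\hat{\mathbf z}-\bar{\mathbf z})\le2N\mu+288\,\kappa rN\mu=12N\cdot\frac\mu2.$$

Hence $\hat{\mathbf z}$ lies in the polyhedron of the new frame. ∎

**Theorem 11** *For arbitrary $M\in\mathbb Q^{n\times n}$ and $\mathbf q\in\mathbb Q^n$, one can find in polynomial time either*

1. *an index set $\mathcal B$ with $\mathcal F^*=\mathcal F_{\mathcal B}$, or*
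2. *a $\tilde\kappa$-certificate for $M$, where $\tilde\kappa=1/(144\sqrt n)$.*

*In particular, (T1)–(T4) have polynomial EP algorithms with this threshold.*

**Proof:** The number of iterations is $\mathcal O(\log(NK\mu_0))$, and each takes polynomial time by Lemmas 6 and 8. Since $r\le2\sqrt n$, we have $\kappa\ge\tilde\kappa$. So every returned certificate is a $\tilde\kappa$-certificate.

Suppose that $\mathcal B$ is returned, and let $\hat{\mathbf z}\in\mathcal Z$. From $\langle\hat{\mathbf z},\mathbf z^0\rangle\le12N\mu$ and $\mathbf x^0\mathbf s^0\ge\mu\mathbf e$ we obtain $\hat{\mathbf z}\le12N\mathbf z^0$. The stopping rule gives

$$12N\min(x_i^0,s_i^0)\le12N\sqrt{2\mu}<1/K.$$

Thus $\hat s_i<1/K$ for $i\in\mathcal B$, and $\hat x_i<1/K$ for the other $i\le n$. By (K), these coordinates vanish in every solution of (1). Hence $\mathcal F^*\subseteq\mathcal F_{\mathcal B}$, and the reverse inclusion always holds. ∎

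Under a promise on $M$, the tests are unnecessary and $\kappa$ need not be small. The next statement is essentially known [12, 14]. We include it for comparison with the lower bounds.

**Proposition 12** *For fixed $\kappa$, tasks (T1)–(T4) can be solved in polynomial time on inputs with $M\in\mathcal P_*(\kappa)$.*

**Proof:** Round $\kappa$ up to an integer and apply Lemma 8 repeatedly, halving $\mu$ each time. No certificate can occur. Lemma 4 gives $\langle\hat{\mathbf z},\mathbf z^0\rangle\le2(1+4\kappa)N\mu$ for all $\hat{\mathbf z}\in\mathcal Z$. The last paragraph of the preceding proof now applies, with $2(1+4\kappa)$ in place of $12$ and the corresponding stopping rule. ∎

## 4 Lower bounds for larger thresholds

From a Boolean formula we construct *LCP*s with one known solution. A satisfying assignment gives a second solution. If the formula is far from satisfiable, the matrices are $\mathcal P$-matrices in $\mathcal P_*(\kappa)$ with small $\kappa$, so an EP algorithm is not allowed to reject them.

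Let $\varphi$ be a conjunction of $m$ clauses with three literals each. For $0<\varepsilon\le1$, call it *$\varepsilon$-unsatisfiable* if every assignment violates at least $\varepsilon m$ clauses. Fix an integer $t$ with $1\le t\le\varepsilon m/2$, and put

$$\gamma=\varepsilon/110,\qquad G=\exp(\gamma t-1),\qquad R=7^t.$$

### 4.1 A subspace associated with the formula

Encoding assignments as sparse vectors of a subspace is a known device [3, 10], as is amplifying the gap by tensoring [2]. Our subspace is a signed version of the Sherali–Adams relaxation [19]. The use of subsets of linear size under Gap-ETH follows [16].

The *labels* of a clause are the seven elements of $\mathcal L=\{0,1\}^3\setminus\{000\}$, read as truth values of its literals. Let $\mathcal D$ be a set of clauses. An array $\mathbf v\in\mathbb R^{\mathcal D\times\mathcal L}$ is *consistent* if there are real numbers $\sigma$ and $\pi(\ell)$, one for each literal $\ell$, such that $\pi(\ell)+\pi(\neg\ell)=\sigma$ and

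$$\sum_{a}v(c,a)=\sigma,\qquad\sum_{a:\,a_k=1}v(c,a)=\pi(\ell_k)\quad(k=1,2,3)$$

for every clause $c=\ell_1\vee\ell_2\vee\ell_3$ in $\mathcal D$. No sign conditions are imposed. We write $H$ for Shannon entropy with natural logarithms.

**Lemma 13** *Suppose every assignment violates at least $\varepsilon m/2$ clauses of $\mathcal D$. Let $\mathbf v\ne\mathbf 0$ be consistent, and draw $(c,a)$ with probability $v(c,a)^2/\|\mathbf v\|^2$. Then $H(a\mid c)\ge\gamma$.*

**Proof:** For each $c$ choose a label $a^c$ maximizing $|v(c,a)|$. Let $b_c$ be the sum of the absolute values of the other six entries, and $\delta_c$ the sum of their squares. Put $\delta=\sum_c\delta_c$. Since $b_c^2\le6\delta_c$ and $|v(c,a^c)|\le|\sigma|+b_c$, we have

$$\|\mathbf v\|^2\le2m\sigma^2+13\delta. \tag{9}$$

We claim that $\delta\ge\varepsilon m\sigma^2/48$. This is trivial for $\sigma=0$, so scale to $\sigma=1$. There is an assignment that makes every literal with $\pi(\ell)>1/2$ true.

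If $b_c<1/2$, choose $k$ with $a^c_k=1$. Then

$$\pi(\ell_k)=1-\sum_{a:\,a_k=0}v(c,a)\ge1-b_c>1/2,$$

so $c$ is satisfied. Each violated clause therefore has $\delta_c\ge1/24$, which proves the claim.

Now (9) gives $\|\mathbf v\|^2\le(96/\varepsilon+13)\delta\le\delta/\gamma$. A distribution with largest probability $p$ has entropy at least $-\ln p\ge1-p$. Averaging over $c$ yields $H(a\mid c)\ge\delta/\|\mathbf v\|^2\ge\gamma$. ∎

Next consider arrays $\mathbf u$ indexed by pairs $(\mathcal C,\alpha)$, where $\mathcal C$ is a set of $t$ clauses and $\alpha:\mathcal C\to\mathcal L$. Fixing $t-1$ clauses and their labels leaves an array indexed by one further clause and its label. We call this array a *slice* of $\mathbf u$. Let $\mathcal U$ be the linear space of arrays all of whose slices are consistent.

A satisfying assignment gives a label to every clause. Define $u^*(\mathcal C,\alpha)=1$ if $\alpha$ agrees with these labels, and $0$ otherwise. Each slice of $\mathbf u^*$ is zero, or is consistent with $\sigma=1$ and $\pi$ equal to the truth value. Hence $\mathbf u^*\in\mathcal U$.

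The array $\mathbf u^*$ has one nonzero entry for each $\mathcal C$. For an $\varepsilon$-unsatisfiable formula and large $t$, every nonzero member of $\mathcal U$ is far from having this form.

**Lemma 14** *If $\varphi$ is $\varepsilon$-unsatisfiable, then every $\mathbf u\in\mathcal U$ satisfies*

$$\sum_{\mathcal C}\sum_{\alpha\ne\beta}\min\big(u(\mathcal C,\alpha)^2,u(\mathcal C,\beta)^2\big)\ge2(G-1)\|\mathbf u\|^2, \tag{10}$$

*where the inner sum is over ordered pairs.*

**Proof:** Assume $\|\mathbf u\|=1$ and draw $(\mathcal C,\alpha)$ with probability $u(\mathcal C,\alpha)^2$. List $\mathcal C$ in a uniformly random order $c_1,\dots,c_t$, and put $\alpha_k=\alpha(c_k)$.

Given all pairs $(c_l,\alpha_l)$ with $l\ne k$, the distribution of $(c_k,\alpha_k)$ is proportional to the squares of a slice. Every assignment violates at least $\varepsilon m-t\ge\varepsilon m/2$ clauses of this slice, so Lemma 13 applies. By the chain rule, and because conditioning does not increase entropy,

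$$H(\alpha\mid\mathcal C)=H(\alpha_1,\dots,\alpha_t\mid c_1,\dots,c_t)\ge\sum_{k=1}^tH\big(\alpha_k\mid c_k,(c_l,\alpha_l)_{l\ne k}\big)\ge\gamma t.$$

We now use a form of Massey's guessing inequality [17]. For each $\mathcal C$, sort its labelings by nonincreasing $u(\mathcal C,\alpha)^2$. Let $\rho\ge1$ be the position of the random labeling, and let $\bar\rho$ be its mean. The numbers $\exp(-k/\bar\rho)/\bar\rho$, $k\ge1$, sum to at most one. Gibbs' inequality therefore gives $H(\rho)\le1+\ln\bar\rho$.

Since $H(\rho)\ge H(\rho\mid\mathcal C)=H(\alpha\mid\mathcal C)$, it follows that $\bar\rho\ge G$. The entry in position $k$ supplies the minimum for $2(k-1)$ ordered pairs, so the left side of (10) equals $2(\bar\rho-1)$. ∎

### 4.2 The matrix

The coordinates of the *LCP* are a special index $0$ and all triples $(\mathcal C,\alpha,\beta)$, where $\alpha\ne\beta$ are labelings of $\mathcal C$. Its dimension satisfies

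$$\max(m,7^t)\le n=1+\binom mtR(R-1)\le\binom mt49^t. \tag{11}$$

Define $J\mathbf u\in\mathbb R^n$ by $(J\mathbf u)_0=0$ and $(J\mathbf u)_{(\mathcal C,\alpha,\beta)}=u(\mathcal C,\alpha)$. Let $P$ be the orthogonal projector onto $J\mathcal U$. Let $Q$ be the symmetric permutation matrix that fixes $0$ and exchanges $(\mathcal C,\alpha,\beta)$ with $(\mathcal C,\beta,\alpha)$. Put

$$M_0=QP+(I-PQ)(I-P).$$

There are at most $n$ slices, each described by $\mathcal O(m)$ linear equations with bounded integer coefficients. Thus $M_0$ is rational and can be computed in time $n^{\mathcal O(1)}$, with an exponent independent of $t$.

**Lemma 15** *Let $\varphi$ be $\varepsilon$-unsatisfiable, $G\ge64$ and $\|E\|\le1/R$. Then $M=M_0+E$ is a $\mathcal P$-matrix and belongs to $\mathcal P_*(2/G)$.*

**Proof:** Let $\mathbf y\ne\mathbf 0$ and $p_i=y_i(M\mathbf y)_i$. By Proposition 18 in the Appendix, it suffices to show that some $p_i$ is positive and that (3) holds with $\kappa=2/G$. Both are clear if $\sum p_i>0$, so assume $\sum p_i\le0$.

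Write $\mathbf y=\mathbf w+\mathbf h$, where $\mathbf w=P\mathbf y=J\mathbf u$ with $\mathbf u\in\mathcal U$. Then

$$M_0\mathbf y=Q\mathbf w+\mathbf h-PQ\mathbf h.$$

Since $Q$ is symmetric and $P\mathbf h=\mathbf 0$, the mixed terms cancel, leaving $\mathbf y^TM_0\mathbf y=\mathbf w^TQ\mathbf w+\|\mathbf h\|^2$. Moreover,

$$\mathbf w^TQ\mathbf w=\sum_{\mathcal C}\Big(\sum_\alpha u(\mathcal C,\alpha)\Big)^2-\|\mathbf u\|^2\ge-\|\mathbf u\|^2,\qquad\|\mathbf y\|^2=(R-1)\|\mathbf u\|^2+\|\mathbf h\|^2.$$

Consequently

$$0\ge\sum_ip_i\ge\|\mathbf h\|^2-\|\mathbf u\|^2-\|\mathbf y\|^2/R\ge\tfrac12\|\mathbf h\|^2-2\|\mathbf u\|^2. \tag{12}$$

It follows that $\|\mathbf h\|\le2\|\mathbf u\|$, that $\mathbf u\ne\mathbf 0$, and that $\|\mathbf y\|\le R\|\mathbf u\|$. Thus $M\mathbf y=Q\mathbf w+\mathbf h'$ with

$$\|\mathbf h'\|\le2\|\mathbf h\|+\|\mathbf y\|/R\le5\|\mathbf u\|.$$

For real numbers, $(a+h)^2\ge a^2/2-h^2$, and hence

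$$|a+h|\,|b+h'|\ge\min\big((a+h)^2,(b+h')^2\big)\ge\tfrac12\min(a^2,b^2)-h^2-h'^2.$$

Apply this in each coordinate with $a=w_i$ and $b=(Q\mathbf w)_i$. Lemma 14 gives

$$\sum_i|p_i|\ge(G-1-4-25)\|\mathbf u\|^2.$$

Together with (12), this yields

$$\sum_ip_i^+=\tfrac12\sum_i(|p_i|+p_i)\ge\tfrac12(G-32)\|\mathbf u\|^2\ge\tfrac G4\|\mathbf u\|^2>0.$$

Therefore $\sum p_i+(8/G)\sum p_i^+\ge0$, which is (3). ∎

We use two instances. The first is $(M_0,\mathbf 0)$. For the second, put

$$\mathbf g=\mathbf e-\mathbf e_0,\qquad\eta=\frac1{nR},\qquad\mathbf b=\eta(\mathbf g-\mathbf e_0),\qquad D=\operatorname{diag}(2^{-n-1}\eta,1,\dots,1),$$

where the first diagonal entry belongs to index $0$. Define

$$M_1=D(M_0-\mathbf b\mathbf g^T)D,\qquad\mathbf q_1=D\mathbf b.$$

**Lemma 16** *The instance $(M_0,\mathbf 0)$ has the zero solution, and $(M_1,\mathbf q_1)$ has the strictly complementary solution $(2^{n+1}\mathbf e_0,\eta\mathbf g)$.*

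1. *If $\varphi$ is $\varepsilon$-unsatisfiable and $G\ge64$, then $M_0$ and $M_1$ are $\mathcal P$-matrices in $\mathcal P_*(2/G)$, and these solutions are unique.*
2. *If $\varphi$ is satisfiable, then each instance also has a solution with $\|\mathbf x\|_1=1$.*

**Proof:** We have $M_0\mathbf e_0=\mathbf e_0$ and $\mathbf g^T\mathbf e_0=0$. Hence

$$M_1(2^{n+1}\mathbf e_0)+\mathbf q_1=D(\eta\mathbf e_0+\mathbf b)=\eta\mathbf g,$$

which verifies the stated solution.

For statement 1, note that $\|\mathbf b\mathbf g^T\|\le\eta n=1/R$. So Lemma 15 applies to $M_0$ and to $M_0-\mathbf b\mathbf g^T$. The products of $\mathbf y$ with respect to $DMD$ are those of $D\mathbf y$ with respect to $M$, so the scaling preserves both matrix properties. Uniqueness follows from Proposition 18.

For statement 2, let $\mathbf x=J\mathbf u^*/\|J\mathbf u^*\|_1$. Then $M_0\mathbf x=Q\mathbf x\ge\mathbf 0$. In coordinate $(\mathcal C,\alpha,\beta)$, the vector $\mathbf x$ is positive only if $\alpha$ agrees with the satisfying assignment, and $Q\mathbf x$ is positive only if $\beta$ does. Since $\alpha\ne\beta$ and both vectors vanish at index $0$, the pair $(\mathbf x,Q\mathbf x)$ solves the first instance.

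Both vectors are fixed by $D$, and $\mathbf g^T\mathbf x=1$. Therefore $M_1\mathbf x+\mathbf q_1=Q\mathbf x$, and the same pair solves the second instance. ∎

### 4.3 The lower bounds

We write $\tilde\kappa(n)\ge n^{-o(1)}$ if, for every $\delta>0$, the inequality $\tilde\kappa(n)\ge n^{-\delta}$ holds for all large $n$.

**Theorem 17**

1. *If one of (T1)–(T4) has a polynomial EP algorithm with a constant threshold $\tilde\kappa>0$, then $\mathbb P=\mathbb{NP}$.*
2. *If one of (T1)–(T4) has a polynomial EP algorithm with a threshold $\tilde\kappa(n)\ge n^{-o(1)}$, then Gap-ETH is false.*
3. *Let $\tilde\kappa>0$ be constant. Suppose a language in $\mathbb{NP}$ contains every uniquely solvable LCP with a $\mathcal P_*(\tilde\kappa)$-matrix, and no LCP with two distinct solutions. Then $\mathbb{NP}=\mathrm{co}\mathbb{NP}$.*

*Statements 1 and 2 remain true if the algorithm is given a feasible interior point. For (T4), they remain true if the given solution is strictly complementary.*

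**Proof:** An EP algorithm for (T1) yields one for each of the other tasks, so it suffices to treat (T2)–(T4). Let $\varphi$ be satisfiable or $\varepsilon$-unsatisfiable, and suppose that $t$ satisfies

$$1\le t\le\varepsilon m/2,\qquad G\ge\max\big(64,\,2/\tilde\kappa(n)\big). \tag{13}$$

For (T2), run the algorithm on $(M_0,\mathbf 0)$. For (T3) and (T4), run it on $(M_1,\mathbf q_1)$, supplying the strictly complementary solution of Lemma 16 in the case of (T4).

If $\varphi$ is $\varepsilon$-unsatisfiable, the matrix is in $\mathcal P_*(\tilde\kappa)$ and cannot be rejected. The output is therefore forced: it is the zero solution for (T2), the solution $(2^{n+1}\mathbf e_0,\eta\mathbf g)$ for (T3), and "unique" for (T4). If $\varphi$ is satisfiable, Lemma 16 shows that each of these outputs is wrong, so the algorithm returns something else. We can thus distinguish the two cases in time $\mathcal O(n^k)$, where $k$ does not depend on $t$.

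If the algorithm needs an interior point, we first look for one by linear programming. Every *LCP* with a $\mathcal P$-matrix has one. So if none exists, $\varphi$ is satisfiable.

For statement 1, take $\varepsilon$ from Theorem 19 and a constant $t$ with $G\ge\max(64,2/\tilde\kappa)$. Then (13) holds except for formulas of bounded size, which can be decided directly. By (11), $n$ is polynomial in $m$, so satisfiability is decided in polynomial time.

For statement 3, use the same parameters. The instance $(M_1,\mathbf q_1)$ belongs to the language exactly when $\varphi$ is unsatisfiable. Hence unsatisfiability is in $\mathbb{NP}$.

For statement 2, take $\varepsilon$ from Hypothesis 20. Fix a rational $\xi$ with $0<\xi<\varepsilon/2$, and put $t=\lceil\xi m\rceil$ and $\lambda=1+\ln(49/\xi)$. By (11) and the usual bound on binomial coefficients,

$$7^t\le n\le\exp(\lambda t).$$

For large $m$ we therefore have

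$$\tilde\kappa(n)\ge n^{-\gamma/(2\lambda)}\ge\exp(-\gamma t/2)\ge2/G,$$

and (13) holds. The running time is $\mathcal O(\exp(k\lambda\xi m))$. Since $\lambda\xi\to0$ as $\xi\to0$, this contradicts Hypothesis 20. ∎

## 5 Summary

The theorem of Illés, Nagy and Terlaky allows any fixed threshold when one solution is required. For the four stronger tasks considered here, no positive constant threshold admits a polynomial EP algorithm unless $\mathbb P=\mathbb{NP}$, although the promise versions are polynomial. A threshold of order $n^{-1/2}$ does admit one, with explicit certificates and without an initial interior point.

Under Gap-ETH, thresholds $n^{-o(1)}$ are excluded as well, so an inverse power of $n$ is the right scale. We have not determined the best exponent: the thresholds $n^{-\delta}$ with fixed $0<\delta<1/2$ remain open.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM* 45 (1998), 501–555.

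[2] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, arXiv:2410.02636.

[3] J. Briët, O. Regev, and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory of Computing* 13 (2017).

[4] K. Cameron and J. Edmonds, Existentially polytime theorems, in *Polyhedral Combinatorics*, DIMACS Series 1, AMS, 1990, 83–100.

[5] R.W. Cottle, J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[6] R.W. Cottle, J.-S. Pang, and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra and Its Applications* 114/115 (1989), 231–249.

[7] I. Dinur, Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[8] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

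[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *ACM Transactions on Algorithms* 12 (2016).

[11] T. Illés, M. Nagy, and T. Terlaky, Polynomial interior point algorithms for general LCPs, Report ORR 2007-3, Eötvös Loránd University, Budapest, 2007.

[12] T. Illés, J. Peng, C. Roos, and T. Terlaky, A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems, *SIAM Journal on Optimization* 11 (2000), 320–340.

[13] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Annals of Operations Research* 62 (1996), 197–231.

[14] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

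[15] H. Ma, L.A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[16] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proceedings of ICALP*, 2017.

[17] J.L. Massey, Guessing and entropy, *Proceedings of the IEEE International Symposium on Information Theory*, 1994, 204.

[18] V. Raghavan and J. Spinrad, Robust algorithms for restricted domains, *Journal of Algorithms* 48 (2003), 160–172.

[19] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* 3 (1990), 411–430.

[20] P. Tseng, Co-NP-completeness of some matrix classification problems, *Mathematical Programming* 88 (2000), 183–192.

## 6 Appendix

A *$\mathcal P$-matrix* is a square matrix whose principal minors are all positive.

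**Proposition 18** ([5, Section 3.3]) *A matrix $M$ is a $\mathcal P$-matrix if and only if every $\mathbf y\ne\mathbf 0$ has an index $i$ with $y_i(M\mathbf y)_i>0$. In that case, for every $\mathbf q$, problem (1) has exactly one solution, and it has a feasible point with $\mathbf x,\mathbf s>\mathbf 0$.*

**Theorem 19** (PCP theorem, [1]) *There are a constant $\varepsilon>0$ and a polynomial time map from Boolean formulas to 3-CNF formulas that sends satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\varepsilon$-unsatisfiable ones.*

The following unproved hypothesis is used only in statement 2 of Theorem 17.

**Hypothesis 20** (Gap-ETH, [7, 16]) *There are constants $\varepsilon,\delta>0$ such that no algorithm distinguishes satisfiable from $\varepsilon$-unsatisfiable 3-CNF formulas with $m$ clauses in time $\mathcal O(2^{\delta m})$.*
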